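# The Gain of Energy-Based Slicing for High-Dimensional Measures with a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy-based sliced Wasserstein (EBSW) distance weights each projecting direction by a function of its projected distance. For increasing energies, it lies between the sliced (SW) and max-sliced (Max-SW) distances, which can differ by any power of the dimension $d$. We determine its position in this range and identify an energy that is optimal up to constants. The results hold for measures whose Poincaré constants are at most a fixed multiple of their average variances, such as isotropic log-concave measures, with the larger average variance scaled to one. Fix $K\ge1$ and let $1\le q\le d$. Up to constant factors and an additive error $(q/d)^K$, the EBSW with a shifted polynomial energy of degree $q$ equals an explicit polynomial in $\sqrt{q/d}$, whose coefficients are seminorms of finitely many moment differences. To the same accuracy, no slicing distribution whose density has $L^2$ norm at most $e^q$ does better, and importance sampling with $e^q$ directions attains this value. For transport order $p>1$ and $q=d^\alpha$, we deduce the sharp inequality
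$$\text{EBSW}\lesssim \text{SW}^{1-\alpha}\,\text{Max-SW}^{\alpha}+(q/d)^K .$$
The main tool is an expansion of the projected measures to all orders, valid outside a set of directions of measure $e^{-q}$. It also yields optimal deviation bounds in the central limit theorem for convex bodies.

## 1 Introduction

The sliced Wasserstein (SW) distance [8] compares two probability measures on $\mathbb R^d$ by averaging one-dimensional transport costs over uniformly distributed directions. In high dimensions, a uniform direction is almost orthogonal to any fixed feature of the data, so the average can be tiny even when the measures are far apart. The max-sliced distance (Max-SW) [10] and the distributional sliced distance [22] look for better directions by solving a non-convex optimization problem.

Nguyen and Ho [21] proposed an alternative that needs no optimization. Their energy-based sliced Wasserstein (EBSW) distance draws a direction with density proportional to an energy function of its projected cost. They proved that $\text{SW}\le\text{EBSW}\le\text{Max-SW}$ for increasing energies, and they left the choice of a universally effective energy as an open question. Since the two ends of this chain can differ by any power of $d$, it does not say how much the reweighting gains. Nor does it say whether another slicing distribution of the same sampling cost would gain more.

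The theory of typical projections does not answer these questions. It compares each projection with a Gaussian, in general at precision no better than $1/d$, whereas two projections can be much closer to each other than that. Moreover, a steep energy puts its weight on an exponentially small set of directions. We therefore need a description of the projected distance that is accurate to every polynomial order and has an exponentially small exceptional set. We obtain one for measures whose Poincaré constant is at most a fixed multiple of their average variance.

**Contribution.** Our results for this class are the following. Constants do not depend on $d$ or $q$, and $K$ is arbitrary but fixed.

1. We prove Gram–Charlier and Cornish–Fisher expansions of every order for the projections, with remainders bounded in $L^q$ of the sphere for all $1\le q\le d$. As a result, the $L^q$ norm of the projected Wasserstein distance is an explicit polynomial in $\sqrt{q/d}$, up to constant factors and an additive error $(q/d)^K$.

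2. To the same accuracy, this polynomial gives the value of the EBSW with a shifted polynomial energy of degree $q$, the best value over all slicing distributions of comparable cost, and the value computed from $e^q$ uniform proposals. For $p>1$, this places the EBSW below a weighted geometric mean of the SW and the Max-SW.

3. We show that every polynomial of this form with bounded nonnegative coefficients occurs. For $p>1$, we give a pair on which exponential energies gain only a constant factor at any subexponential cost. For isotropic measures, we bound the $L^q$ norm of the projected distance to the Gaussian by $C(\sqrt q/d+(q/d)^{3/2})$, which is optimal for $p>1$.

**Organization.** Section 2 recalls the distances and earlier work on projections. Section 3 states the expansion and its consequences for the EBSW. Section 4 treats examples and sharpness, and Section 5 discusses limitations. All proofs are in Appendix A.

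**Notations.** Let $d\ge2$. We write $\mathcal U$ for the uniform distribution on $\mathbb S^{d-1}$, and $\theta\sharp\mu$ for the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$. The symbol $\|\cdot\|_q$ is the $L^q$ norm of a random variable, taken under $\mathcal U$ for functions of $\theta$. The Euclidean norm of a vector or tensor is $|\cdot|$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$, and $\gamma=\gamma_1$ has density $\varphi$ and distribution function $\Phi$. Hermite polynomials are defined by $e^{zx-z^2/2}=\sum_jH_j(x)z^j/j!$. Positive constants $c,C$ may change from line to line and depend only on the parameters $p,\Lambda,K,k$ introduced below. We write $A\asymp B$ for $cB\le A\le CB$.

## 2 Background

**Sliced distances.** For $p\ge1$, let $w(\theta)=\text W_p(\theta\sharp\mu,\theta\sharp\nu)$. A slicing distribution $\sigma$ on the sphere defines
$$\text{SW}_p(\mu,\nu;\sigma)=\big(\mathbb E_{\theta\sim\sigma}[w(\theta)^p]\big)^{1/p}.\tag{1}$$
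The choice $\sigma=\mathcal U$ gives $\text{SW}_p(\mu,\nu)$, and $\text{Max-SW}_p(\mu,\nu)=\max_\theta w(\theta)$.

**Energy-based sliced Wasserstein.** For an energy $f:[0,\infty)\to(0,\infty)$, the EBSW [21] uses the slicing distribution with density proportional to $f(w^p)$:
$$\text{EBSW}_p(\mu,\nu;f)=\left(\frac{\int w^pf(w^p)\,d\mathcal U}{\int f(w^p)\,d\mathcal U}\right)^{1/p}.\tag{2}$$
The energies considered in [21] are the exponential function and the shifted polynomials $x^q+\varepsilon$. The importance sampling (IS) estimator $\widehat{\text{IS-EBSW}}_p(\mu,\nu;f,L)$ replaces $\mathcal U$ in (2) by the empirical measure of $L$ independent uniform proposals $\theta_1,\dots,\theta_L$. Sampling importance resampling (SIR) and independent Metropolis–Hastings (IMH) also return the $p$-th root of a weighted average of the values $w(\theta_l)^p$.

**Cost of a slicing distribution.** We set
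$$\text{cost}(\sigma)=\log\|d\sigma/d\mathcal U\|_2 .$$
Thus $e^{2\,\text{cost}(\sigma)}$ is the second moment of the importance weights, a standard measure of the number of proposals needed to integrate against $\sigma$ [2].

**Projections of high-dimensional measures.** That most projections are nearly Gaussian goes back to Sudakov [25] and to Diaconis and Freedman [11]. Klartag [15] proved it for convex bodies, and Nadjahi et al. [20] used the phenomenon to approximate the SW. For independent coordinates, Klartag and Sodin [17] obtained the rate $1/d$, and Bobkov [5] studied Edgeworth corrections.

The closest earlier work is that of Bobkov, Chistyakov and Götze [6]. For isotropic measures with a bounded Poincaré constant, they bound the Kolmogorov distance from $\theta\sharp\mu$ to $\gamma$ by $Cq^2(\log d)/d$ outside a set of directions of measure $2e^{-q}$. Hu [14] and Klartag [16] recently obtained the optimal typical rate $1/d$ for isotropic log-concave measures. We follow the Fourier-analytic strategy of [6], replacing second-order concentration on the sphere by an estimate for Hermite coefficients of growing order. For measures that are Gaussian outside one hidden direction, the effect of matched moments is familiar from statistical query lower bounds [12, 24].

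## 3 Energy-Based Slicing in High Dimensions

We first describe the function $w$, and then derive the behavior of the EBSW.

### 3.1 The Energy Landscape to All Orders

**Definition 1.** Let $\mu$ have mean $\bar x_\mu$ and average variance $s_\mu^2=\frac1d\operatorname{tr}\operatorname{Cov}(\mu)\in(0,\infty)$. We call $\mu$ *$\Lambda$-regular* if
$$\operatorname{Var}_\mu(g)\le\Lambda s_\mu^2\int|\nabla g|^2\,d\mu$$
for all locally Lipschitz $g$. A *$\Lambda$-regular pair* consists of two $\Lambda$-regular measures with $\max(s_\mu,s_\nu)=1$.

The last condition only fixes the unit of length. No symmetry, independence or isotropy is assumed. Examples include products of one-dimensional laws with bounded Poincaré constants and variances bounded below. By the recently proved Kannan–Lovász–Simonovits (KLS) conjecture [3, 4], isotropic log-concave measures have universally bounded Poincaré constants. Hence a log-concave measure with $\|\operatorname{Cov}(\mu)\|_{\rm op}\le\tau s_\mu^2$ is $\Lambda$-regular, with $\Lambda$ a universal multiple of $\tau$. We use the KLS theorem only to include this example.

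Let $X$ be the standardized vector $(X'-\bar x_\mu)/s_\mu$, where $X'\sim\mu$. Let $F_\theta$ be the distribution function of $\langle\theta,X\rangle$, and put
$$b_j(\theta)=\frac{\mathbb E\,H_j(\langle\theta,X\rangle)}{j!},\qquad b(\theta)=(b_2(\theta),\dots,b_k(\theta)).$$
Each $b_j$ is a polynomial in $\theta$ of degree at most $j$. For $b=(b_2,\dots,b_k)$, define the Gram–Charlier approximation
$$\Phi_b(x)=\Phi(x)-\varphi(x)\sum_{j=2}^kb_jH_{j-1}(x).$$

**Theorem 1.** *Let $\mu$ be $\Lambda$-regular, $k\ge2$, $p\ge1$ and $1\le q\le d$.*

*(a) We have*
$$\Big\|\sup_x|F_\theta(x)-\Phi_{b(\theta)}(x)|\Big\|_q\le C(q/d)^{(k+1)/4}.$$

*(b) There is a polynomial $P(b,z)$, depending only on $k$, such that*
$$\Big\|\,\big\|F_\theta^{-1}\circ\Phi-P(b(\theta),\cdot)\big\|_{L^p(\gamma)}\Big\|_q\le C(q/d)^{k/(16p)}.$$

Theorem 1 is proved in Appendix A.1. By Markov's inequality, each bound holds pointwise, with an extra factor $e$, outside a set of directions of measure $e^{-q}$. The polynomial $P$ is a truncated Cornish–Fisher series [9].

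Part (b) shows that $w(\theta)$ is close to the norm of a vector of polynomials in $\theta$. Moments of polynomials are described by the tensor norms of Latała [18]. For a tensor $T$ of order $m$ and a partition $\mathcal J=\{J_1,\dots,J_r\}$ of $\{1,\dots,m\}$, let
$$\|T\|_{\mathcal J}=\sup\langle T,x^1\otimes\cdots\otimes x^r\rangle,$$
where $x^l$ ranges over tensors of unit Euclidean norm that occupy the index positions in $J_l$. For $m=0$, the only partition is the empty one, with $r=0$, and the norm is the absolute value. If $T$ is symmetric of order $j$ and $j-m\ge0$ is even, $T^{[m]}$ denotes the tensor of order $m$ obtained by contracting $(j-m)/2$ pairs of indices.

**Definition 2.** Let $T_1=\bar x_\mu-\bar x_\nu$. For $j\ge2$, let $T_j$ be the difference of the $j$-th central moment tensors of $\mu$ and $\nu$. The *moment profile* of order $k$ is
$$M(q)=\sum_{r=0}^ka_r\Big(\frac qd\Big)^{r/2},\qquad a_r=\sum_{j=1}^k\ \sum_{\substack{0\le m\le j\\ j-m\text{ even}}}\ \sum_{|\mathcal J|=r}d^{-(j-r)/2}\,\big\|T_j^{[m]}\big\|_{\mathcal J}.\tag{3}$$

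From now on, we fix $p\ge1$, $K\ge1$ and an integer $k\ge32pK$.

**Theorem 2.** *For every $\Lambda$-regular pair and every $1\le q\le d$,*
$$\|w\|_q+(q/d)^K\asymp M(q)+(q/d)^K.$$
*If $p>1$, then also $M(q)\le C\|w\|_q$, with no additive error.*

Theorem 2 is proved in Appendix A.2. It contains a reverse Hölder inequality: up to the additive error, doubling $q$ increases $\|w\|_q$ by at most a constant factor. This inequality controls the cost of the slicing distribution in the next result.

### 3.2 Value, Optimality, and Computation of the EBSW

**Theorem 3.** *Let $(\mu,\nu)$ be a $\Lambda$-regular pair and $1\le q\le d$. Set $\delta=(q/d)^K$ and $f_q(x)=x^q+\delta^{pq}$.*

*(a) The slicing distribution with energy $f_q$ has cost at most $Cq$, and*
$$\text{EBSW}_p(\mu,\nu;f_q)+\delta\asymp M(q)+\delta.$$

*(b) Let $A\ge1$. Every slicing distribution $\sigma$ of cost at most $Aq$, which may depend on $\mu$ and $\nu$ in any way, satisfies*
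$$\text{SW}_p(\mu,\nu;\sigma)\le CA^{k/2}(M(q)+\delta).$$

*(c) Suppose that $q=\log L$ for an integer $L$. With probability at least $1-1/L$, the IS, SIR and IMH estimators based on $L$ uniform proposals are at most $C(M(q)+\delta)$ for every energy. With probability at least $1-e^{-c\sqrt L}$,*
$$\widehat{\text{IS-EBSW}}_p(\mu,\nu;f_q,L)+\delta\ge c\,(M(q)+\delta).$$

Theorem 3 is proved in Appendix A.3. When $q\le d^{1-\epsilon}$, the error satisfies $\delta\le d^{-\epsilon K}$, so a suitable $K$ makes it smaller than any given inverse power of $d$.

**A universal energy.** The function $f_q$ does not depend on the pair. By (a) and (b), it is as discriminative as every slicing distribution of cost $\mathcal O(q)$, up to constants and $\delta$. By (c), a budget of $L$ uniform proposals is used optimally, in the same sense, by the degree $q=\log L$. For regular pairs, and with effectiveness measured by the value attained at a given cost, this answers the question of [21] about the choice of energy.

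**Position between the SW and the Max-SW.** Because the coefficients in (3) are nonnegative, $\log M(q)$ is a convex function of $\log q$. This gives the following inequality.

**Corollary 1.** *Let $p>1$, let $(\mu,\nu)$ be a $\Lambda$-regular pair, and let $q=d^\alpha$ with $0\le\alpha\le1$. Then*
$$\text{EBSW}_p(\mu,\nu;f_q)\le C\Big(\text{SW}_p(\mu,\nu)^{1-\alpha}\,\text{Max-SW}_p(\mu,\nu)^{\alpha}+d^{-K(1-\alpha)}\Big).\tag{4}$$
*The same bound holds for $\text{SW}_p(\mu,\nu;\sigma)$ whenever $\text{cost}(\sigma)\le q$.*

Corollary 1 is proved in Appendix A.4. To interpret it, suppose that $\text{Max-SW}_p/\text{SW}_p=d^{\kappa}$. The main term in (4) is then $q^\kappa\,\text{SW}_p$. Up to the additive error, any reweighting of $L$ uniform directions therefore gains at most $C(\log L)^\kappa$ out of the available factor $d^\kappa$, with probability at least $1-1/L$.

**Empirical measures.** Suppose that $\mu'$ and $\nu'$ are within $d^{-K}$ of $\mu$ and $\nu$ in $\text{Max-SW}_p$. Then $w$ changes by at most $2d^{-K}$ at every direction, and the proof of Theorem 3 applies unchanged to $(\mu',\nu')$, with the profile of $(\mu,\nu)$. For regular log-concave laws, the bounds in [23] show that empirical measures with polynomially many points satisfy this condition with high probability.

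## 4 Examples and Sharpness

### 4.1 Every profile occurs

If the means of a regular pair differ by at most one, the coefficients $a_r$ are bounded by a constant. Up to constant factors in the profile, this is the only restriction.

**Proposition 1.** *Let $d\ge k$ and $c_0,\dots,c_k\in[0,1]$. There is a log-concave product measure $\mu$ such that $(\mu,\gamma_d)$ is a $6$-regular pair and*
$$M(q)\asymp\sum_{r=0}^kc_r(q/d)^{r/2}\qquad\text{for all }1\le q\le d.$$

Proposition 1 is proved in Appendix A.5. Take $p>1$, set one coefficient $c_r$ with $r\le2K$ equal to one, and set the others to zero. Then
$$\text{SW}_p\asymp d^{-r/2},\qquad\text{Max-SW}_p\asymp1,\qquad\text{EBSW}_p+\delta\asymp d^{-(1-\alpha)r/2}.$$
Hence the exponents in (4) are sharp.

### 4.2 Exponential energies

The optimality in Theorem 3 is not shared by the exponential family, even if the temperature is tuned to the pair.

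**Proposition 2.** *Let $p>1$ and $K=2$. Let $\nu=\gamma_d$, and let $\mu$ be the product of a centered standard exponential law and $\gamma_{d-1}$. Then*
$$\text{EBSW}_p(\mu,\nu;f_q)\asymp q^{3/2}\,\text{SW}_p(\mu,\nu)\qquad\text{for }1\le q\le cd.$$
*In contrast, for every $\beta>0$ such that the slicing distribution with energy $e^{\beta x}$ has cost at most $cd$,*
$$\text{EBSW}_p(\mu,\nu;e^{\beta x})\le C\,\text{SW}_p(\mu,\nu).$$

Proposition 2 is proved in Appendix A.6. It concerns the exact quantity (2). With finitely many proposals and $\beta\to\infty$, the IS estimator selects the best proposal, so it can still reach the value in Theorem 3(c).

### 4.3 Isotropic measures and convex bodies

For isotropic measures, that is, those with mean zero and identity covariance, we can identify the largest possible profile.

**Theorem 4.** *Let $\mu$ be isotropic and $\Lambda$-regular. Let $D(\theta)$ be either $\text W_p(\theta\sharp\mu,\gamma)$ or $\sup_x|F_\theta(x)-\Phi(x)|$. For $1\le q\le d$,*
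$$\|D\|_q\le C\left(\frac{\sqrt q}{d}+\Big(\frac qd\Big)^{3/2}\right).\tag{5}$$
*Consequently, for $t\ge C/d$,*
$$\mathcal U(D\ge t)\le\exp\big(-c\min\{d^2t^2,\ d\,t^{2/3}\}\big).$$
*For $D=\text W_p$ with $p>1$, the product of $d$ centered standard exponential laws attains (5) up to a constant, simultaneously for all $1\le q\le d$.*

Theorem 4 is proved in Appendix A.7. By the KLS theorem, it applies to all isotropic log-concave measures, with constants depending only on $p$. The rate $1/d$ for typical directions of such measures is known [14, 16]. To our knowledge, the optimal dependence on $q$ is new. For bounded $\Lambda$, it improves the bound $q^2(\log d)/d$ of [6].

## 5 Limitations and Conclusion

**Limitations.** Regularity forces the variance to be spread over a constant fraction of the dimensions, and it excludes well-separated mixtures. The constants depend on $p,\Lambda,K,k$ and have not been optimized. The results therefore do not distinguish between energies in small dimension, as for three-dimensional point clouds. The additive error is of constant order when $q$ is comparable to $d$. Random-walk samplers and gradient-based searches are not covered by Theorem 3(c), and they are constrained only through the cost of the slicing distribution they produce.

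**Conclusion.** For regular pairs, finitely many moments determine the gain of energy-based slicing, up to constant factors and an error $(q/d)^K$. To this accuracy, a shifted polynomial energy is optimal among slicing distributions of comparable cost, and for $p>1$ its value obeys a sharp interpolation inequality between the SW and the Max-SW. Both facts follow from an expansion of the projections that holds to all orders outside exponentially small sets of directions.

---

# Supplement

## A Proofs

Throughout, $\eta=q/d$.

### A.1 Proof of Theorem 1

The standardized vector $X$ is centered, satisfies $\mathbb E|X|^2=d$, and has Poincaré constant at most $\Lambda$. Let $X_1,X_2,\dots$ be independent copies of it.

We use the concentration inequality of Bobkov and Ledoux [7, Section 3] in the following form. If $F=F(X_1,\dots,X_n)$ is $n^{-1/2}$-Lipschitz in each of its $n$ vector arguments, then
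$$\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\big(-c\min\{t^2,t\sqrt n\}\big),\tag{6}$$
where $c$ depends only on $\Lambda$. The case $n=1$ gives
$$\big(\mathbb E|\langle\theta,X\rangle|^m\big)^{1/m}\le Cm\qquad(m\ge1,\ \theta\in\mathbb S^{d-1}).\tag{7}$$

By (7), $b(\theta)$ and both errors in Theorem 1 are bounded uniformly in $\theta$. We may therefore assume that $\eta$ is smaller than a suitable constant, which also makes $d$ large. After increasing $q$ by a factor of at most three, we may assume that $q$ is an even integer. In Lemmas 1–3, constants depend only on $\Lambda$.

**Lemma 1.** *Let $u\in[-1,1]^q$ and $Y=q^{-1/2}\sum_{i\le q}u_iX_i$. For $N\ge1$ and $h=\sqrt N+N/\sqrt q$,*
$$\big\||Y|^2-\mathbb E|Y|^2\big\|_N\le C(h\sqrt d+h^2).$$
*If all $|u_i|=1$, then $\mathbb P(|Y|\le\sqrt d/2)\le2e^{-c\sqrt{dq}}$.*

*Proof.* Apply (6) to $F=|Y|$ and integrate the tail to get $\|F-\mathbb EF\|_{2N}\le Ch$. The first claim follows from $\mathbb EF\le\sqrt d$ and the identity
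$$F^2-\mathbb EF^2=2(\mathbb EF)(F-\mathbb EF)+(F-\mathbb EF)^2-\operatorname{Var}F.$$
If all $|u_i|=1$, then $\mathbb EF^2=d$ and $\operatorname{Var}F\le C$. Since $d$ is large, $\mathbb EF\ge\frac34\sqrt d$. Now use (6) with $t=\sqrt d/4$, and recall that $q\le d$. ∎

It is convenient to work first with a Gaussian direction. Write $\xi\sim\mathcal N(0,I/d)$ as $\xi=R\theta$, where $\theta\sim\mathcal U$ is independent of $R=|\xi|$. By the central limit theorem, the event
$$\Omega=\{1\le R^2\le1+d^{-1/2}\}$$
has probability bounded below by a universal constant. We extend the definition of $b_j$ to all vectors in $\mathbb R^d$, and note that $b_0=1$ and $b_1=0$.

**Lemma 2.** *For $0\le j\le\eta^{-1/2}$, we have $\|b_j(\theta)\|_q\le(C\eta^{1/4})^j$.*

*Proof.* We may assume $j\ge2$. Condition on $X_1,\dots,X_q$. For $z\in\mathbb C^q$,
$$\mathbb E_\xi\prod_{i=1}^qe^{z_i\langle\xi,X_i\rangle-z_i^2/2}=e^{B(z)/2},\qquad B(z)=\frac1d\sum_{i,l}z_iz_l\langle X_i,X_l\rangle-\sum_iz_i^2.$$
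Compare the coefficients of $z_1^j\cdots z_q^j$. On the left, the coefficient is $\mathbb E_\xi\prod_i\big(H_j(\langle\xi,X_i\rangle)/j!\big)$, whose expectation over the $X_i$ equals $\mathbb E\,b_j(\xi)^q$. On the right, only $B(z)^N/(2^NN!)$ with $N=jq/2$ contributes. Cauchy's formula on the unit torus gives
$$\mathbb E\,b_j(\xi)^q\le\frac1{2^NN!}\ \sup_{|z_1|=\dots=|z_q|=1}\mathbb E|B(z)|^N.$$

Write $z=u+\mathrm iv$ with $u,v$ real. Polarization gives
$$B(z)=B(u)-B(v)+2\mathrm i\Big(B\big(\tfrac{u+v}2\big)-B\big(\tfrac{u-v}2\big)\Big),$$
and all four arguments lie in $[-1,1]^q$. For a real vector $u$, we have $B(u)=\eta(|Y|^2-\mathbb E|Y|^2)$ with $Y$ as in Lemma 1. Here $h\le2j\sqrt q$, so
$$\|B(z)\|_N\le Cq\,(j\sqrt\eta+j^2\eta)\le CN\sqrt\eta,$$
where we used $j\sqrt\eta\le1$. Since $N!\ge(N/e)^N$, we obtain $\|b_j(\xi)\|_q\le(C\eta^{1/4})^j$.

To pass to the sphere, use the identity of power series
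$$\sum_jb_j(\theta)z^j=e^{(R^{-2}-1)z^2/2}\sum_jb_j(\xi)(z/R)^j.$$
On $\Omega$, we have $R\ge1$ and $|R^{-2}-1|\le\sqrt\eta$, so
$$|b_j(\theta)|\,\mathbf 1_\Omega\le\sum_{0\le m\le j/2}\frac{\eta^{m/2}}{m!}\,|b_{j-2m}(\xi)|.$$
Take $L^q$ norms and use the independence of $\Omega$ and $\theta$. ∎

Let $\chi(u)=\mathbb E\,e^{\mathrm i\langle u,X\rangle}$.

**Lemma 3.** *For $1\le t_0\le t_1$,*
$$\left\|\int_{t_0}^{t_1}|\chi(t\theta)|\,\frac{dt}t\right\|_q\le C\log(2t_1)\big(e^{-t_0^2/32}+e^{-c/\sqrt\eta}\big).$$

*Proof.* Define $Y$ as in Lemma 1, with $q/2$ coefficients equal to $1$ and the others equal to $-1$. Then
$$\mathbb E|\chi(t\xi)|^q=\mathbb E\,e^{\mathrm it\sqrt q\langle\xi,Y\rangle}=\mathbb E\,e^{-t^2q|Y|^2/(2d)}\le e^{-t^2q/8}+2e^{-c\sqrt{dq}}.$$
Thus $\|\chi(t\xi)\|_q\le e^{-t^2/8}+2e^{-c/\sqrt\eta}$. On $\Omega$, we have $1\le R\le2$, so a change of variables bounds the integral in the statement by $\int_{t_0/2}^{t_1}|\chi(t\xi)|\,dt/t$. Minkowski's inequality and the independence of $\Omega$ and $\theta$ finish the proof. ∎

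**Proof of part (a).** The function $\Phi_b$ has derivative $\varphi\sum_{j\le k}b_jH_j$, with $b_0=1$ and $b_1=0$. For $b=b(\theta)$, this derivative is bounded by $C$ and has Fourier transform
$$\chi_k(t)=e^{-t^2/2}\sum_{j\le k}b_j(\theta)(\mathrm it)^j.$$
Esseen's smoothing inequality [13, Section XVI.3] gives, for every $t_1>0$,
$$\sup_x|F_\theta(x)-\Phi_{b(\theta)}(x)|\le\frac2\pi\int_0^{t_1}|\chi(t\theta)-\chi_k(t)|\,\frac{dt}t+\frac{24\sup|\Phi_{b(\theta)}'|}{\pi t_1}.\tag{8}$$
Choose
$$t_1=\eta^{-(k+1)/4},\qquad t_0=\log(1/\eta),\qquad J=\lceil500\,t_0^2\rceil.$$
The last term of (8) then has the required size. By Lemma 3 and the Gaussian decay of $\chi_k$, the $L^q$ norm of the integral over $[t_0,t_1]$ is smaller than any fixed power of $\eta$. It remains to treat $[0,t_0]$.

Fix $\theta$, let $S=\langle\theta,X\rangle$, and let $Z\sim\gamma$ be independent of $X$. Consider
$$g(t)=e^{t^2/2}\chi(t\theta)=\mathbb E\,e^{t(\mathrm iS+Z)}.$$
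Its Taylor coefficients at zero are $\mathrm i^jb_j(\theta)$. To bound the remainder, put
$$V(\theta)=\sum_{j=0}^{2J}(2J)^{j/2}|b_j(\theta)|\ge1.$$
For small $\eta$, Lemma 2 applies to all $j\le2J$ and gives $\|V\|_q\le2$. The identity $x^n=\sum_j\binom nj\mathbb E[Z^{n-j}]H_j(x)$ and the bound $\mathbb E|Z|^m\le m^{m/2}$ yield $\mathbb ES^{2J}\le(2J)^JV$. By the Cauchy–Schwarz and Minkowski inequalities,
$$|g^{(J)}(t)|\le\big(\mathbb E|\mathrm iS+Z|^{2J}\big)^{1/2}e^{t^2}\le(2\sqrt{2J})^J\,Ve^{t^2}.$$
Since $8/\sqrt{500}<1/e$, Taylor's theorem gives, for $0\le t\le t_0$,
$$\Big|g(t)-\sum_{j<J}b_j(\theta)(\mathrm it)^j\Big|\le\Big(\frac{8t}{\sqrt J}\Big)^JVe^{t_0^2}\le t\,e^{-t_0^2}\,V.$$
Using $\int_0^\infty t^{j-1}e^{-t^2/2}\,dt\le2j^{j/2}$ and Lemma 2, we conclude that
$$\left\|\int_0^{t_0}|\chi(t\theta)-\chi_k(t)|\,\frac{dt}t\right\|_q\le2\sum_{k<j<J}\big(C\sqrt j\,\eta^{1/4}\big)^j+2t_0e^{-t_0^2}.$$
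For small $\eta$, we have $C\sqrt J\,\eta^{1/4}\le1/2$. The sum is then at most
$$\eta^{(k+1)/4}\sum_{j>k}(C\sqrt j)^{k+1}2^{-(j-k-1)}\le C\eta^{(k+1)/4}.$$
This proves (a). ∎

Part (b) follows from a deterministic inversion lemma.

**Lemma 4.** *There is a polynomial $P(b,z)$, depending only on $k$, with the following property. Let $F$ be a distribution function with $\int|x|^{2p}\,dF\le A$, let $|b|\le A$, and put $\epsilon=\sup|F-\Phi_b|+|b|^k$. Then*
$$\|F^{-1}\circ\Phi-P(b,\cdot)\|_{L^p(\gamma)}\le C(A,k,p)\,\epsilon^{1/(4p)}.$$

*Proof.* Let $\Pi_1=\sum_{j=2}^kb_jH_{j-1}(x)$ and $Q=1+t\sum_{j=2}^kb_jH_j(x)$. Consider the differential equation
$$x'(t)=\Pi_1/Q,\qquad x(0)=z.$$
Along a solution, $\frac d{dt}\Phi_{tb}(x(t))=\varphi(x)(Qx'-\Pi_1)=0$, so $\Phi_{tb}(x(t))=\Phi(z)$.

By induction, $x^{(m)}(t)=\Pi_m(t,b,x(t))/Q^{2m-1}$ for a polynomial $\Pi_m$. In every monomial of $\Pi_m$, the degree in $b$ minus the degree in $t$ equals $m$. Indeed, this difference is zero for the monomials of $Q$, and it increases by one under $\partial_t$ and under multiplication by $\Pi_1$. Define
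$$P(b,z)=z+\sum_{m=1}^{k-1}\frac{\Pi_m(0,b,z)}{m!}.$$

Both $F^{-1}\circ\Phi$ and $P(b,\cdot)$ have bounded $L^{2p}(\gamma)$ norms, and the case $\epsilon=0$ is trivial. We may therefore assume that $\epsilon$ is small and positive. Let $z_0=\sqrt{\log(1/\epsilon)}$ and $|z|\le z_0$.

Since $|b|\le\epsilon^{1/k}$, we have $|\Pi_1|\le1/2$ and $Q\ge1/2$ whenever $0\le t\le1$ and $|x-z|\le2$. The solution thus exists on $[0,1]$ and satisfies $|x(t)-z|\le1$. By Taylor's theorem,
$$|x(1)-P(b,z)|\le C|b|^k(1+|z|)^C.$$

On $[z-2,z+2]$, we have $\Phi_b'\ge\varphi(z_0+2)/2>\epsilon^{3/4}$ for small $\epsilon$. Together with $\Phi_b(x(1))=\Phi(z)$ and $\sup|F-\Phi_b|\le\epsilon$, this gives
$$F\big(x(1)-\epsilon^{1/4}\big)<\Phi(z)<F\big(x(1)+\epsilon^{1/4}\big).$$
Hence $|F^{-1}(\Phi(z))-x(1)|\le\epsilon^{1/4}$, and the region $|z|\le z_0$ contributes at most $C\epsilon^{1/4}$ to the $L^p(\gamma)$ norm. Its complement has Gaussian measure at most $2\epsilon^{1/2}$, so by Hölder's inequality it contributes at most $C\epsilon^{1/(4p)}$. ∎

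**Proof of part (b).** By (7), Lemma 4 applies to $F_\theta$ and $b(\theta)$ with $A\le C$. Let $\epsilon(\theta)$ be the corresponding error. Lemma 2, with $kq$ in place of $q$, gives $\big\||b(\theta)|^k\big\|_q\le C\eta^{k/2}$. Combining this with part (a), we get $\|\epsilon\|_q\le C\eta^{k/4}$. Finally, Jensen's inequality gives $\|\epsilon^{1/(4p)}\|_q\le\|\epsilon\|_q^{1/(4p)}$. ∎

### A.2 Proof of Theorem 2

**Moments of polynomials.** We use the extension of Latała's theorem [18] by Adamczak and Wolff [1, Theorem 1.3]. For a polynomial $g$ of degree $j$, a vector $Z\sim\gamma_d$ and $q\ge2$,
$$\|g(Z)-\mathbb Eg(Z)\|_q\asymp\sum_{m=1}^j\sum_{\mathcal J}q^{|\mathcal J|/2}\,\|\mathbb E\nabla^mg(Z)\|_{\mathcal J}.$$
Here $\mathcal J$ ranges over the partitions of $\{1,\dots,m\}$, and the constants depend only on $j$. Adding the term $m=0$ gives a two-sided estimate for $\|g(Z)\|_q$. It extends to $1\le q\le2$, because $\|g(Z)\|_4\le C\|g(Z)\|_2$ and Hölder's inequality imply $\|g(Z)\|_1\asymp\|g(Z)\|_2$.

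Take $g(x)=\langle T,x^{\otimes j}\rangle$ with $T$ symmetric. By Wick's formula, $\mathbb E\nabla^mg(Z)$ vanishes when $j-m$ is odd. Otherwise, it equals $T^{[m]}$ times a positive number depending only on $j$ and $m$. Polar coordinates give $\|g(Z)\|_q=\big\||Z|^j\big\|_q\|g(\theta)\|_q$, and $\big\||Z|^j\big\|_q\asymp d^{j/2}$ for $q\le d$. Therefore
$$\|\langle T,\theta^{\otimes j}\rangle\|_q\asymp d^{-j/2}\sum_{\substack{0\le m\le j\\j-m\text{ even}}}\sum_{\mathcal J}q^{|\mathcal J|/2}\,\|T^{[m]}\|_{\mathcal J}\qquad(1\le q\le d).\tag{9}$$
With $\Delta_j(\theta)=\langle T_j,\theta^{\otimes j}\rangle$, this shows that
$$M(q)\asymp\sum_{j=1}^k\|\Delta_j\|_q.\tag{10}$$

**Lower bound for $p>1$.** We have $|\Delta_1|\le w$. The centered projections of $\mu$ and $\nu$ therefore admit a coupling $(S,S')$ with $(\mathbb E|S-S'|^p)^{1/p}\le2w(\theta)$. By Hölder's inequality, (7) and $s_\mu,s_\nu\le1$, for $2\le j\le k$,
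$$|\Delta_j(\theta)|\le j\,\mathbb E\big[|S-S'|\,(|S|^{j-1}+|S'|^{j-1})\big]\le Cw(\theta).\tag{11}$$
By (10), $M(q)\le C\|w\|_q$.

**Upper bound.** By symmetry, assume $s_\nu\le s_\mu=1$. Let $b^\mu$ and $b^\nu$ be the Hermite coefficient vectors of the two standardized measures, and put
$$N_\theta(z)=\Delta_1(\theta)+P(b^\mu(\theta),z)-s_\nu P(b^\nu(\theta),z).$$
The one-dimensional distance $\text W_t$ is the $L^t$ distance between quantile functions. Apply Theorem 1(b) with $2p$ in place of $p$. Since $k\ge32pK$, we get
$$\Big\|\text W_t(\theta\sharp\mu,\theta\sharp\nu)-\|N_\theta\|_{L^t(\gamma)}\Big\|_q\le C\eta^K\qquad(1\le t\le2p).\tag{12}$$
As $P$ is a fixed polynomial and $b^\mu,b^\nu$ are bounded,
$$\|N_\theta\|_{L^p(\gamma)}\le C\big(|\Delta_1|+(1-s_\nu)+|b^\mu-b^\nu|\big).$$
Each coordinate of $b^\mu-b^\nu$ is a fixed linear combination of the differences
$$\mathbb ES^j-\mathbb E(S'/s_\nu)^j=\Delta_j-(1-s_\nu^j)\,\mathbb E(S'/s_\nu)^j,\qquad2\le j\le k.$$
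The last expectation is bounded by (7). Moreover,
$$1-s_\nu\le1-s_\nu^2=\int\Delta_2\,d\mathcal U\le\|\Delta_2\|_q.$$
Combining these estimates with (10) and (12) gives $\|w\|_q\le C(M(q)+\eta^K)$.

**Lower bound for $p=1$.** The $L^1(\gamma)$ and $L^2(\gamma)$ norms are equivalent on polynomials in $z$ of bounded degree. Apply the lower bound already proved for $\text W_2$, and then (12) with $t=2$ and $t=1$:
$$M(q)\le C\big\|\|N_\theta\|_{L^2(\gamma)}\big\|_q+C\eta^K\le C\big\|\|N_\theta\|_{L^1(\gamma)}\big\|_q+C\eta^K\le C\|w\|_q+C\eta^K.$$
This completes the proof. ∎

### A.3 Proof of Theorem 3

For $t\ge1$, let $G(t)=M(t)+(t/d)^K$. The proof uses only three facts:
$$G(At)\le A^{k/2}G(t)\quad(A\ge1),\qquad\|w\|_t\le CG(t),\qquad\|w\|_t+(t/d)^K\ge cG(t)\quad(t\le d).\tag{13}$$
The first holds because $K\le k/2$. For $t\le d$, the other two are Theorem 2. For $t>d$, the second follows from (7), since $\sup w\le|T_1|+C\le a_1+C\le CG(t)$.

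We also need an elementary bound. For any probability measure $\pi$ on the sphere,
$$\left(\frac{\int w^pf_q(w^p)\,d\pi}{\int f_q(w^p)\,d\pi}\right)^{1/p}+\delta\ge\frac12\|w\|_{L^{pq}(\pi)}.\tag{14}$$
To see this, let $v=\|w\|_{L^{pq}(\pi)}$. The claim is clear if $v\le\delta$. Otherwise, the denominator is at most $2v^{pq}$, and the numerator is at least $v^{pq+p}$ by Jensen's inequality.

**Part (b).** Let $h=d\sigma/d\mathcal U$ and $t=Aq$. Interpolation between $L^1$ and $L^2$ gives
$$\|h\|_{2t/(2t-1)}\le\|h\|_1^{1-1/t}\|h\|_2^{1/t}\le e.$$
By Hölder's inequality, $\mathbb E_\sigma[w^p]\le e\|w\|_{2pt}^p$. By (13), $\|w\|_{2pt}\le CA^{k/2}G(q)$.

**Part (a).** The slicing density is $h=(w^{pq}+\delta^{pq})/(\|w\|_{pq}^{pq}+\delta^{pq})$. By (13),
$$\|h\|_2\le\frac{\|w\|_{2pq}^{pq}+\delta^{pq}}{\max(\|w\|_q,\delta)^{pq}}\le\frac{2\,(CG(q))^{pq}}{(cG(q))^{pq}}\le e^{Cq}.$$
Part (b) now gives the upper bound on the EBSW. The lower bound follows from (14) with $\pi=\mathcal U$ and from (13).

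**Part (c).** Let $w_*=\max_{l\le L}w(\theta_l)$. All three estimators are at most $w_*$. Markov's inequality and a union bound give
$$\mathbb P(w_*>e\|w\|_{2q})\le Le^{-2q}=1/L.$$
With (13), this proves the first assertion.

Apply (14) to the empirical measure of the proposals. Since $L^{-1/(pq)}\ge1/e$,
$$\widehat{\text{IS-EBSW}}_p(\mu,\nu;f_q,L)+\delta\ge w_*/(2e).$$
By (13), there is a constant $C_1\ge e$ such that $\|w\|_{2t}\le C_1\|w\|_t$ whenever $1\le t\le d$ and $\|w\|_t\ge(t/d)^K$. Choose $t=\max\{1,q/(4\log C_1)\}$, so that $t\le q$ and $G(q)\le CG(t)$.

If $\|w\|_t\le\delta$, then $G(q)\le C\delta$ and the second assertion holds surely. Otherwise, $\|w\|_t\ge cG(q)$, and the Paley–Zygmund inequality applied to $w^t$ gives
$$\mathcal U\big(w\ge\|w\|_t/2\big)\ge\tfrac14C_1^{-2t}\ge\tfrac14C_1^{-2}L^{-1/2}.$$
Hence $w_*\ge cG(q)$ with probability at least $1-e^{-c\sqrt L}$. ∎

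### A.4 Proof of Corollary 1

By Hölder's inequality for sums,
$$M(d^\alpha)=\sum_r\big(a_rd^{-r/2}\big)^{1-\alpha}a_r^\alpha\le M(1)^{1-\alpha}M(d)^\alpha.$$
Since $p>1$, Theorem 2 gives $M(1)\le C\|w\|_1\le C\,\text{SW}_p$ and $M(d)\le C\|w\|_d\le C\,\text{Max-SW}_p$. Substitute these bounds into Theorem 3. ∎

### A.5 Proof of Proposition 1

We first record a fact that is also used in the next two proofs. Let $\kappa_j^\mu(\theta)$ be the $j$-th cumulant of $\theta\sharp\mu$. Central moments and cumulants of orders $2,\dots,k$ are polynomials in one another, and they are bounded by (7). Hence every regular pair satisfies, for every $\theta$,
$$\sum_{j=1}^k|\Delta_j(\theta)|\asymp\sum_{j=1}^k|\kappa_j^\mu(\theta)-\kappa_j^\nu(\theta)|.\tag{15}$$

The functions $H_0\varphi,\dots,H_k\varphi$ are linearly independent on every interval. We can therefore choose smooth, compactly supported functions $\psi_2,\dots,\psi_k$ such that
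$$\int\psi_rH_j\,d\gamma=r!\,\mathbf 1_{\{j=r\}}\qquad(0\le j\le k).$$
Let $\epsilon>0$ be small, depending only on $k$. Let $Y$ have independent coordinates, where $Y_r$ has density $(1-\epsilon c_r\psi_r)\varphi$ for $2\le r\le k$ and the other coordinates are standard Gaussian. Define $\mu$ as the law of $c_1e_1+\lambda Y$, with $\lambda=\sqrt{1-c_0/2}$.

For small $\epsilon$, each coordinate density is log-concave and lies between $\varphi/2$ and $3\varphi/2$. Comparison with the Gaussian Poincaré inequality and tensorization show that $\mu$ has Poincaré constant at most $3\lambda^2$. Also $\lambda^2/2\le s_\mu^2\le1$. Thus $(\mu,\gamma_d)$ is a $6$-regular pair.

Put $t_r=\epsilon c_r\lambda^r\theta_r^r$. Modulo $z^{k+1}$, the cumulant generating function of $\theta\sharp\mu$ minus that of $\gamma$ equals
$$c_1\theta_1z-\frac{c_0}4z^2+\sum_{r=2}^k\log(1-t_rz^r).$$
The coefficient of $z$ is $c_1\theta_1$. The coefficient of $z^2$ is $-c_0/4-t_2$, and there is no cancellation because $t_2\ge0$. For $3\le j\le k$, the coefficient of $z^j$ differs from $-t_j$ by at most $\sum_rt_r^2\le\epsilon\sum_r|t_r|$. If $\epsilon\le1/(2k)$, then (15) gives
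$$\sum_{j=1}^k|\Delta_j(\theta)|\asymp c_0+\sum_{r=1}^kc_r|\theta_r|^r.$$
The claim follows from (10) and the estimate $\big\||\theta_1|^r\big\|_q\asymp(q/d)^{r/2}$, which is the case $T=e_1^{\otimes r}$ of (9). ∎

### A.6 Proof of Proposition 2

The standard exponential law has Poincaré constant $4$, so the pair is $4$-regular. The first two cumulants of the projections agree, and $\kappa_j^\mu(\theta)=(j-1)!\,\theta_1^j$ for $j\ge3$. By (10), (11), (15) and Theorem 2,
$$w(\theta)\ge c|\theta_1|^3,\qquad\|w\|_q\asymp M(q)\asymp(q/d)^{3/2}\quad(1\le q\le d).$$
In particular, $\text{SW}_p\asymp d^{-3/2}$. For $q\le cd$, the error $\delta=(q/d)^2$ in Theorem 3(a) can be absorbed, which proves the first claim.

Since $w\le C$, the bound $\|w\|_q\le C(q/d)^{3/2}$ holds for all $q\ge1$. Expanding the exponential yields a constant $c_1>0$ such that
$$\int e^{c_1d\,w^{2/3}}\,d\mathcal U\le2.\tag{16}$$

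Let $\sigma$ be the slicing distribution with energy $e^{\beta x}$, and suppose that $\text{cost}(\sigma)\le\epsilon d$ for a small constant $\epsilon$. We may assume $\epsilon d\ge1$, since otherwise $d$ is bounded and the claim follows from $w\le C$.

We first bound $\beta$. The function $\phi(\beta)=\log\int e^{\beta w^p}d\mathcal U$ is convex and vanishes at zero. By Theorem 3(b),
$$\phi(\beta)\le\beta\phi'(\beta)=\beta\,\mathbb E_\sigma[w^p]\le C\epsilon^{3p/2}\beta.$$
On the set $\{|\theta_1|\ge1/2\}$, which has measure at least $e^{-Cd}$, we have $w^p\ge c$. Thus $\phi(2\beta)\ge2c\beta-Cd$. Finally,
$$\phi(2\beta)-2\phi(\beta)=2\,\text{cost}(\sigma)\le2\epsilon d.$$
For all sufficiently small $\epsilon$, these inequalities give $\beta\le C_2d$, with $C_2$ independent of $\epsilon$.

Choose $t>0$ such that $C_2t^{p-2/3}=c_1/2$. On $\{w\le t\}$, we have $\beta w^p\le c_1d\,w^{2/3}/2$. Since $\phi(\beta)\ge0$, the Cauchy–Schwarz inequality and (16) give
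$$\mathbb E_\sigma\big[w^p\mathbf 1_{\{w\le t\}}\big]\le\sqrt2\,\|w\|_{2p}^p\le Cd^{-3p/2}.$$
On the complement,
$$\sigma(w>t)\le e^{\epsilon d}\,\mathcal U(w>t)^{1/2}\le\sqrt2\,\exp\big(\epsilon d-c_1d\,t^{2/3}/2\big).$$
This is exponentially small if $\epsilon\le c_1t^{2/3}/4$. Because $w\le C$, we conclude that $\mathbb E_\sigma[w^p]\le Cd^{-3p/2}$. ∎

### A.7 Proof of Theorem 4

Let $\kappa_j$ be the $j$-th cumulant tensor of $X\sim\mu$. The first two cumulants of every projection agree with those of $\gamma$. For $\text W_p$, apply Theorem 2 with $K=2$, together with (10) and (15). For the Kolmogorov distance, apply Theorem 1(a), the bound $\sup|\Phi_b-\Phi|\le C|b|\le C\sum_j|\Delta_j|$, and (15). In both cases, with $k=\lceil64p\rceil$,
$$\|D\|_q\le C\sum_{j=3}^k\|\langle\kappa_j,\theta^{\otimes j}\rangle\|_q+C\eta^2.\tag{17}$$

**Cumulant bounds.** Estimates of the following kind also appear in recent work on the KLS conjecture; see [19]. We derive them here from the Poincaré inequality. Define the Appell polynomials $A_m$, with values in symmetric tensors, by
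$$\frac{e^{\langle u,x\rangle}}{\mathbb E\,e^{\langle u,X\rangle}}=\sum_{m\ge0}\frac{\langle A_m(x),u^{\otimes m}\rangle}{m!}$$
for $u$ near zero. For $m\ge1$ and a symmetric tensor $T$, we have $\mathbb EA_m(X)=0$ and
$$\partial_i\langle A_m,T\rangle=m\,\langle A_{m-1},T(e_i,\cdot)\rangle.$$
The Poincaré inequality and induction give $\mathbb E\langle A_m(X),T\rangle^2\le\Lambda^m(m!)^2|T|^2$. By symmetrization, this holds for every $T$. Differentiating $\log\mathbb E\,e^{\langle u,X\rangle}$ in the direction $v$ and comparing coefficients shows that
$$\langle\kappa_{m+1},v\otimes T\rangle=\mathbb E\big[\langle v,X\rangle\langle A_m(X),T\rangle\big].$$
By the Cauchy–Schwarz inequality, and then by summing over $v=e_1,\dots,e_d$, we get, for $j\le k$,
$$|\langle\kappa_j,v\otimes T\rangle|\le C|v||T|,\qquad|\kappa_j|\le C\sqrt d.\tag{18}$$

**The terms in (9).** Fix $3\le j\le k$, an integer $m\le j$ of the same parity, and a partition $\mathcal J$ of $\{1,\dots,m\}$ with $r$ blocks. Contracting a pair of indices means pairing with the identity matrix, whose Euclidean norm is $\sqrt d$. By (18), the corresponding term of (9) for $T=\kappa_j$ is at most
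$$Cq^{r/2}d^{-(j+m)/4}\quad\text{if }\mathcal J\text{ has a singleton block},\qquad Cq^{r/2}d^{1/2-(j+m)/4}\quad\text{otherwise}.$$
Note that $j+m\ge6$ whenever $m\ge2$. The cases are as follows.

| Partition | Constraint | Bound, up to $C$ |
|---|---|---|
| singleton block, $r=1$ | $j+m\ge4$ | $\sqrt q/d$ |
| singleton block, $r=2$ | $j+m\ge6$ | $q\,d^{-3/2}\le\eta^{3/2}$ |
| singleton block, $r\ge3$ | $j+m\ge2r$ | $\eta^{r/2}\le\eta^{3/2}$ |
| no singleton block, $r=1$ | $j+m\ge6$ | $\sqrt q/d$ |
| no singleton block, $r\ge2$ | $j+m\ge4r$ | $\eta^{r/2}d^{-(r-1)/2}\le\eta^{3/2}$ |
| $r=m=0$ | $j\ge6$ | $1/d$ |

The only remaining case is $m=0$ and $j=4$. Here $\kappa_4^{[0]}=\operatorname{Var}(|X|^2)-2d$, and $\operatorname{Var}(|X|^2)\le4\Lambda d$ by the Poincaré inequality. This term is therefore at most $C/d$. Together with (17), this proves (5).

**Tails.** Since $D\le C$, it suffices to consider bounded $t$. Take $q=c\min\{d^2t^2,d\,t^{2/3}\}$ with $c$ small. For $t\ge C/d$ with $C$ large, this value lies in $[1,d]$, and (5) gives $\|D\|_q\le t/e$. Markov's inequality gives $\mathcal U(D\ge t)\le e^{-q}$.

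**Sharpness.** For the product of centered standard exponential laws and $\nu=\gamma_d$, we have $T_3=2\sum_ie_i^{\otimes3}$. Hence $|T_3^{[1]}|=2\sqrt d$ and $\|T_3\|_{\{\{1\},\{2\},\{3\}\}}\ge2$. For $p>1$, (9) and (11) give
$$\|D\|_q\ge c\|\Delta_3\|_q\ge c\left(\frac{\sqrt q}d+\Big(\frac qd\Big)^{3/2}\right).$$
This completes the proof. ∎
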